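\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2cm,bottom=2cm,left=2.5cm,right=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\HH}{\mathbb H}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\qi}{\mathbf i}
\newcommand{\qj}{\mathbf j}
\newcommand{\qk}{\mathbf k}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
\Large\textbf{Quaternion measurement matrices beyond\\
the real limits of $\ell_1$-norm minimization}
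\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip\noindent
\textbf{Keywords}: compressed sensing, quaternion, null space property,
neighborly polytopes.

\begin{abstract}
We compare the best quaternion and the best real $m\times n$ matrices for
reconstructing all $s$-sparse signals from exact data by $\ell_1$-norm
minimization, at the two ends of the range of $s$. For $s=2$, a real matrix is
known to have at most $2^{m-1}$ columns. We construct an explicit quaternion
matrix with $2^{\lfloor4(m-2)/3\rfloor}$ columns, so quaternion coefficients
asymptotically save at least a quarter of the measurements. At the other end, we
prove that if $m$ and $n-m$ tend to infinity, then every quaternion matrix needs
$m\geq(c-o(1))s$, where $c\approx2.774$. This constant is attained when
$n/m\to1$. Its real counterpart is about $4.184$.
\end{abstract}

\section{Introduction}

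Bade\'nska and B{\l}aszczyk \cite{bb} proved that $\ell_1$-norm minimization
reconstructs every $s$-sparse quaternion signal when the quaternion measurement
matrix has restricted isometry constant $\delta_{2s}<\sqrt2-1$. The condition
and the error constants are those of the real theorem of Cand\`es
\cite{candes}. In their experiments, however, quaternion Gaussian matrices did
much better on quaternion signals than real Gaussian matrices of the same size
did on real signals. They attributed this to stronger concentration; see also
\cite{bbRIP}.

These experiments compare two random ensembles on random signals. They leave
open whether quaternion coefficients achieve anything that a well designed real
matrix cannot. The choice of signals alone makes no difference here: a real
matrix that reconstructs all $s$-sparse real signals also reconstructs all
$s$-sparse complex and quaternion signals \cite{fg,ll}. We therefore ask how far
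the conclusion of \cite[Corollary~5.1]{bb} can be extended by the best
quaternion matrix, and whether this goes beyond \emph{every} real matrix.

For real matrices this is the problem of neighborliness of centrally symmetric
polytopes \cite{donoho}, surveyed in \cite{survey}. The largest possible
sparsity is known up to constant factors \cite{ln}, which is too coarse for our
question. More is known in two extreme cases. If $s=2$, then a real $m\times n$
matrix must have $n\leq2^{m-1}$. Linial and Novik \cite{ln} proved this by the
volume argument of Danzer and Gr\"unbaum \cite{dg}. Novik \cite{novik}, building
on the acute sets of Gerencs\'er and Harangi \cite{gh}, attained $n=2^{m-2}+1$.
We know of no earlier quaternion construction with a larger exponential rate.
At the other extreme, McMullen and Shephard \cite{ms} showed that a real matrix
with $n\geq m+2$ must have $s\leq(m+1)/3$. Schneider \cite{schneider} attained
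$s\geq0.239\,m$ for fixed $n-m$ and large $m$, and the same constant is the
threshold of Dwork, McSherry and Talwar \cite{dmt} for a random kernel.

Our main result is that quaternion matrices exceed the Danzer--Gr\"unbaum bound
by an exponential factor. Theorem~\ref{two} gives an explicit matrix with $m$
rows and
\[
2^{\lfloor4(m-2)/3\rfloor}
\]
columns that reconstructs all $2$-sparse signals. Thus $\frac34\log_2n+O(1)$
quaternion measurements suffice, while every real matrix needs more than
$\log_2n$. For large $m$, no matrix satisfying the hypothesis of \cite{bb} has
so many columns (Corollary~\ref{rip}). The construction starts from the sixteen
vectors
\[
(1,\pm1,\pm1,\pm1)^T,\qquad(1,\pm\qi,\pm\qj,\pm\qk)^T,
\]
and the gain comes from a change of orientation caused by non-commutativity.

Our second result is a lower bound on the number of measurements for all
quaternion matrices. The experiments of \cite{bb} run up to $s=m/2$, the
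algebraic limit for uniqueness. We prove that if $m\to\infty$ and
$n-m\to\infty$, then reconstruction of all $s$-sparse signals by $\ell_1$-norm
minimization requires $s\leq(\rho_\HH+o(1))m$, where $\rho_\HH\approx0.3605$.
The bound is attained when also $n/m\to1$ (Theorem~\ref{high},
Corollary~\ref{limit}). For comparison we treat real and complex matrices in the
same proof. The matching random construction adapts \cite{schneider,dmt};
related Gaussian thresholds for block-sparse signals appear in \cite{stojnic}.

Section~2 fixes notation and proves two facts of quaternion linear algebra.
Section~3 introduces a weak form of the null space property and two operations
on matrices that have it. The main results are proved in Sections~4 and~5.
Section~6 tabulates the bounds, and Section~7 lists what remains open.

\section{Algebra of quaternions}

Let $\HH$ be the quaternion algebra, with
\[
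\qi^2=\qj^2=\qk^2=-1,\qquad
\qi\qj=-\qj\qi=\qk,\quad\qj\qk=-\qk\qj=\qi,\quad\qk\qi=-\qi\qk=\qj.
\]
We identify $\HH$ with $\R^4$, oriented by the basis $1,\qi,\qj,\qk$. The letter
$\F$ stands for $\R$, $\CC$ or $\HH$, and $\beta=\dim_\R\F$. Matrices act on
column vectors from the left and scalars act from the right. The conjugate
transpose is denoted by $^*$. For row and column vectors we write
$\norm h_p=(\sum_l|h_l|^p)^{1/p}$, and $h_S$ is the restriction of $h$ to a set
$S$ of indices.

The following observation will let us prescribe two quaternion phases at once.

\begin{lemma}\label{orientation}
Let $L,L'\colon\R^4\to\HH$ be real-linear isometries whose determinants have
opposite signs. For any unit quaternions $u,v$ there are a unit vector
$x\in\R^4$ and a unit quaternion $\alpha$ such that
\[
\alpha L(x)=u\qquad\text{and}\qquad\alpha L'(x)=v.
\]
\end{lemma}

\begin{proof}
Right multiplication by a unit quaternion is an isometry, and its determinant is
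$1$ because the unit sphere is connected. Hence
\[
x\longmapsto(L')^{-1}\bigl(L(x)\,\bar uv\bigr)
\]
is an orthogonal map of $\R^4$ with determinant $-1$. Its non-real eigenvalues
come in conjugate pairs, so both $-1$ and $1$ have odd multiplicity. A unit
fixed vector $x$ satisfies $L'(x)=L(x)\bar uv$. Take $\alpha=u\overline{L(x)}$.
\end{proof}

In Section~5 we need Lewis' choice of basis for a subspace of $\ell_1$
\cite{lewis}. We include the usual variational proof to check that it works
over $\HH$.

\begin{lemma}\label{lewis}
Every $k$-dimensional subspace of $\F^N$, $k\geq1$, is the range of a matrix
$V\in\F^{N\times k}$ with rows $p_iu_i$, where $p_i\geq0$, $\sum_ip_i=1$,
$\norm{u_i}_2=1$, and
\begin{equation}\label{isotropic}
\sum_{i=1}^Np_i|u_iy|^2=\frac1k\qquad\text{for every unit }y\in\F^k.
\end{equation}
\end{lemma}

\begin{proof}
Start with any $V$ having the given range, with rows $v_i$. For
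$T\in\F^{k\times k}$, let $\det_\R T$ be its determinant as a real-linear map.
Since $V$ is injective, the set of $T$ with $\sum_i\norm{v_iT}_2\leq1$ is
compact. Maximize $|\det_\R T|$ on this set, and replace $V$ by $VT$. By
homogeneity, we now have $\sum_i\norm{v_i}_2=1$ and
\[
|{\det}_\R T|\leq\Bigl(\sum_i\norm{v_iT}_2\Bigr)^{\beta k}
\qquad\text{for all }T,
\]
with equality at the identity. Write $v_i=p_iu_i$, choosing any unit row $u_i$
if $v_i=0$. For a unit vector $y$ and $T=\mathrm{Id}+\eps yy^*$,
\[
{\det}_\R T=(1+\eps)^\beta,\qquad
\norm{v_iT}_2=p_i\sqrt{1+(2\eps+\eps^2)|u_iy|^2}.
\]
The two sides of the inequality have the same derivative at $\eps=0$, which is
\eqref{isotropic}.
\end{proof}

\section{Null Space Property}

A vector is $s$-sparse if its support has at most $s$ elements. We say that
$\Phi\in\F^{m\times n}$ \emph{reconstructs} $x\in\F^n$ if $x$ is the unique
solution of
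\[
\min_{z\in\F^n}\norm z_1\quad\text{subject to}\quad\Phi z=\Phi x.
\]

\begin{definition}
A matrix $\Phi\in\F^{m\times n}$ has the null space property (NSP) of order $s$
if
\[
\norm{h_S}_1<\norm{h_{S^c}}_1
\qquad\text{for all }h\in\ker\Phi\setminus\{0\}\text{ and }\#S\leq s.
\]
It has the weak NSP of order $s$ if this holds with $\leq$ in place of $<$.
\end{definition}

Both properties survive the deletion of columns. The next equivalence is
standard over $\R$ and $\CC$ \cite[Chapter~4]{fr}, and the same proof applies
to $\HH$.

\begin{lemma}\label{nsp}
A matrix reconstructs all $s$-sparse vectors if and only if it has the NSP of
order $s$.
\end{lemma}

\begin{proof}
Suppose that the NSP holds, $x$ is supported on $S$ with $\#S\leq s$, and
$0\neq h\in\ker\Phi$. Then
$\norm{x+h}_1\geq\norm x_1-\norm{h_S}_1+\norm{h_{S^c}}_1>\norm x_1$.
Conversely, $h_S$ and $-h_{S^c}$ are distinct vectors with the same
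measurements. Reconstruction of $h_S$ therefore forces
$\norm{h_S}_1<\norm{h_{S^c}}_1$.
\end{proof}

The real kernel of a real matrix is contained in its quaternion kernel. Our
restrictions on real matrices therefore also apply when such matrices measure
quaternion signals.

The weak property of order $2$ is preserved by products, as is familiar for
antipodal sets. It matters for the exponent that the factors can share a row.

\begin{lemma}\label{product}
Suppose that the matrix $A$ with columns $\binom1{a_x}$, $x\in X$, and the
matrix $B$ with columns $\binom1{b_y}$, $y\in Y$, have the weak NSP of order
$2$. Then so does the matrix with columns
\[
\begin{pmatrix}1\\a_x\\b_y\end{pmatrix},\qquad(x,y)\in X\times Y.
\]
\end{lemma}

\begin{proof}
Let $h$ lie in the kernel of this matrix, and take distinct indices $(x,y)$ and
$(x',y')$. By symmetry we may assume $x\neq x'$. The vector with coordinates
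$g_z=\sum_{w\in Y}h_{zw}$ lies in $\ker A$. Let $E$ be the sum of $|h_{zw}|$
over the indices with $z\in\{x,x'\}$, excluding the two chosen ones. Then
\[
|h_{xy}|+|h_{x'y'}|\leq E+|g_x|+|g_{x'}|
\leq E+\sum_{z\neq x,x'}|g_z|
\leq E+\sum_{z\neq x,x'}\sum_{w\in Y}|h_{zw}|.
\]
The last expression is the sum of the moduli of all the other coordinates
of $h$.
\end{proof}

The weak property does not give uniqueness, but one more row repairs this. The
idea is that of Gerencs\'er and Harangi \cite{gh}, used for polytopes by Novik
\cite{novik}. They move the vertices of a cube inwards and into a new dimension
by rapidly decreasing amounts. The version below is explicit and applies to any
matrix with the weak property.

\begin{lemma}\label{strict}
Let $W\in\F^{m\times n}$, $n\geq2$, have columns $w_l$ and the weak NSP of
order $2$. Put $t_l=(8n)^{-l}$. Then the matrix $\Phi\in\F^{(m+1)\times n}$ with
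columns
\[
\frac1{1+t_l^2}\begin{pmatrix}w_l\\t_l\end{pmatrix},\qquad l=1,\ldots,n,
\]
has the NSP of order $2$.
\end{lemma}

\begin{proof}
Take $0\neq g\in\ker\Phi$ and put $h_l=g_l/(1+t_l^2)$. Then $Wh=0$ and
$\sum_lt_lh_l=0$. We may assume $\norm h_1=1$. Fix $i<j$. The weak NSP says that
\[
\Delta:=1-2|h_i|-2|h_j|\geq0.
\]
Since $t_j<t_i$ and $|h_i|+|h_j|\leq\frac12$, we have
\begin{equation}\label{margin}
\sum_{l\neq i,j}|g_l|-|g_i|-|g_j|
\geq\Delta+\sum_{l<i}t_l^2|h_l|-\frac{t_i^2}2.
\end{equation}
We show that the right-hand side is positive.

Suppose first that $|h_i|\leq1/(4n)$. The coordinates outside $\{i,j\}$ have
total modulus at least $\frac12$, so one of them satisfies $|h_l|\geq1/(2n)$.
The weak NSP for $\{j,l\}$ gives $|h_j|\leq\frac12-|h_l|$. Hence
\[
\Delta\geq2|h_l|-2|h_i|\geq\frac1{2n}>\frac{t_i^2}2.
\]

Suppose now that $|h_i|>1/(4n)$. The added row gives
\[
\sum_{l<i}t_l|h_l|\geq t_i|h_i|-\sum_{l>i}t_l|h_l|
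\geq\frac{t_i}{4n}-\frac{t_i}{8n}=\frac{t_i}{8n}.
\]
For $l<i$ we have $t_l\geq8nt_i$. Thus $\sum_{l<i}t_l^2|h_l|\geq t_i^2$, and the
right-hand side of \eqref{margin} is again positive.
\end{proof}

\section{Reconstruction of 2-sparse signals}

Let $N_\F(m)$ be the largest $n$ for which some matrix in $\F^{m\times n}$
reconstructs all $2$-sparse vectors. The product of copies of
\[
W_2=\begin{pmatrix}1&1\\1&-1\end{pmatrix},
\]
whose kernel is trivial, is the real cube. It doubles the number of columns with
each new row. The next matrix multiplies this number by sixteen with three new
rows.

\begin{lemma}\label{seed}
The matrix $W_{16}\in\HH^{4\times16}$ with columns
\[
a_\eps=(1,\eps_1,\eps_2,\eps_3)^T,\qquad
b_\eps=(1,\eps_1\qi,\eps_2\qj,\eps_3\qk)^T,\qquad\eps\in\{-1,1\}^3,
\]
has the weak NSP of order $2$.
\end{lemma}

\begin{proof}
Let $w,w'$ be distinct columns and $u,v$ unit quaternions. We will find a row
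vector $y\in\HH^{1\times4}$ such that
\begin{equation}\label{certificate}
yw=u,\qquad yw'=v,\qquad|yc|\leq1\quad\text{for every column }c.
\end{equation}
This suffices. Given $h\in\ker W_{16}$, choose $u,v$ with $uh_w=|h_w|$ and
$vh_{w'}=|h_{w'}|$. Multiplying $W_{16}h=0$ by $y$ then gives
\[
|h_w|+|h_{w'}|=-\sum_{c\neq w,w'}(yc)h_c\leq\sum_{c\neq w,w'}|h_c|.
\]

For $x=(x_0,x_1,x_2,x_3)\in\R^4$, consider the rows
\[
P_x=(x_0,\;x_1\qj,\;x_2\qk,\;x_3\qi),\qquad
Q_x=(x_0,\;x_1\qk,\;x_2\qi,\;x_3\qj).
\]
The multiplication rules give
\begin{align*}
P_xa_\eps&=x_0+\eps_1x_1\qj+\eps_2x_2\qk+\eps_3x_3\qi,\\
Q_xa_\eps&=x_0+\eps_1x_1\qk+\eps_2x_2\qi+\eps_3x_3\qj,\\
P_xb_\eps&=x_0-\eps_1x_1\qk-\eps_2x_2\qi-\eps_3x_3\qj,\\
Q_xb_\eps&=x_0+\eps_1x_1\qj+\eps_2x_2\qk+\eps_3x_3\qi.
\end{align*}
For every column $c$, both $x\mapsto P_xc$ and $x\mapsto Q_xc$ are therefore
isometries from $\R^4$ to $\HH$. Label $c$ by the pair of their determinants.
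Put $\sigma=\eps_1\eps_2\eps_3$. Cyclic permutations of $\qi,\qj,\qk$ are even,
so
\[
a_\eps\text{ has label }(\sigma,\sigma),\qquad
b_\eps\text{ has label }(-\sigma,\sigma).
\]

Suppose that $w$ and $w'$ have different labels. If the first entries differ,
apply Lemma~\ref{orientation} to $x\mapsto P_xw$ and $x\mapsto P_xw'$, and take
$y=\alpha P_x$. If the second entries differ, use $Q_x$ instead. In either case
$yw=u$, $yw'=v$ and $|yc|=1$ for all columns $c$.

Suppose that $w$ and $w'$ have the same label. Then they are of the same type,
$a$ or $b$, and differ in exactly two signs. We have
\[
a_\eps^*a_\eta=b_\eps^*b_\eta=1+\sum_{l=1}^3\eps_l\eta_l,\qquad
|a_\eps^*b_\eta|=|1\pm\qi\pm\qj\pm\qk|=2.
\]
Thus $w^*w'=0$, every column has squared norm $4$, and the inner product of any
two distinct columns has modulus at most $2$. It follows that
\[
y=\tfrac14\bigl(uw^*+v(w')^*\bigr)
\]
satisfies \eqref{certificate}.
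\end{proof}

After normalization, the four label classes are mutually unbiased bases of
$\HH^4$. Systems of such bases go back at least to Kantor \cite{kantor}.
Unbiasedness handles only the orthogonal pairs in the proof. All the other pairs
are handled by orientation.

\begin{theorem}\label{two}
For every $m\geq3$,
\[
2^{\lfloor4(m-2)/3\rfloor}\leq N_\HH(m)\leq2^{4m-1},
\qquad\text{whereas}\qquad N_\R(m)\leq2^{m-1}.
\]
In particular, $N_\HH(m)>N_\R(m)$ for all $m\geq8$, and the ratio grows
exponentially.
\end{theorem}

\begin{proof}
Write $m-2=3T+r$ with $r\in\{0,1,2\}$. Combine $T$ copies of $W_{16}$ and $r$
copies of $W_2$ by Lemma~\ref{product}. The result has the weak NSP of order
$2$. It has $1+3T+r=m-1$ rows and
\[
16^T2^r=2^{\lfloor4(m-2)/3\rfloor}
\]
columns. Lemmas~\ref{strict} and~\ref{nsp} give the lower bound.

The upper bounds are the volume argument of \cite{dg,ln}. Let
$\Phi\in\F^{m\times n}$ reconstruct all $2$-sparse vectors. Its range has real
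dimension $d\leq\beta m$ and carries the norm
\[
\norm y_\Phi=\min\{\norm z_1:\Phi z=y\}.
\]
For $2$-sparse $x$ we have $\norm{\Phi x}_\Phi=\norm x_1$. The columns and their
negatives are therefore $2n$ unit vectors at mutual distance $2$. The open unit
balls around them are disjoint and lie in the ball of radius $2$. Comparing
volumes gives $2n\leq2^d$.

Finally, $N_\HH(m)/N_\R(m)\geq2^{T-1}$, and $T\geq2$ when $m\geq8$.
\end{proof}

Deleting surplus columns, we can restate this for a given signal length.

\begin{corollary}\label{rows}
Let $n\geq2$. There is a quaternion matrix with
$\bigl\lceil\frac34\lceil\log_2n\rceil\bigr\rceil+2$ rows that reconstructs all
$2$-sparse vectors in $\HH^n$. A real matrix with this property has at least
$\log_2n+1$ rows, and a quaternion matrix has at least $\frac14(\log_2n+1)$.
\end{corollary}

These sizes are out of reach of the criterion in \cite{bb}. Recall that
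$\delta_s$ is the least $\delta$ such that
$\bigl|\norm{\Phi x}_2^2-\norm x_2^2\bigr|\leq\delta\norm x_2^2$ for all
$s$-sparse $x$.

\begin{corollary}\label{rip}
For all sufficiently large $m$, a matrix in $\HH^{m\times n}$ with
$\delta_4<\sqrt2-1$ has $n\leq2.22^m$, while $N_\HH(m)\geq2.51^m$.
\end{corollary}

\begin{proof}
The second claim follows from Theorem~\ref{two}, since $2^{4/3}>2.519$. For the
first, put $\delta=\sqrt2-1$. Let $\mu$ be the cosine of the angle between two
columns $\phi_i,\phi_j$, viewed in $\R^{4m}$. The vectors
$e_i/\norm{\phi_i}_2\pm e_j/\norm{\phi_j}_2$ have equal norms, and their images
have squared norms $2(1\pm\mu)$. Hence
$(1+\mu)/(1-\mu)\leq(1+\delta)/(1-\delta)$, that is, $\mu\leq\delta$.

We use the bound of Kabatiansky and Levenshtein \cite{kl}. For fixed
$\theta\in(0,\pi/2)$ and $d\to\infty$, the number $n$ of unit vectors in $\R^d$
with pairwise angles at least $\theta$ satisfies
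\[
\frac{\ln n}d\leq(1+r)\ln(1+r)-r\ln r+o(1),\qquad
r=\frac{1-\sin\theta}{2\sin\theta}.
\]
For $\cos\theta=\sqrt2-1$ we get $r=0.04934\ldots$, and the main term is less
than $0.1992$. It remains to take $d=4m$ and note that $e^{4\cdot0.1992}<2.22$.
\end{proof}

\section{Reconstruction at the highest sparsity}

For $n>m$, let $s_\F(m,n)$ be the largest $s$ for which some matrix in
$\F^{m\times n}$ reconstructs all $s$-sparse vectors.

By a standard Gaussian in $\F$ we mean a variable whose $\beta$ real components
are independent with distribution $\mathcal N(0,1)$. Let $R$ be its modulus.
Define $\tau=\tau_\F$ and $\rho_\F$ by
\begin{equation}\label{rho}
\E\bigl[R\,\mathbf1_{\{R>\tau\}}\bigr]=\tfrac12\,\E R,\qquad
\rho_\F=\PP(R>\tau).
\end{equation}
In a long Gaussian vector, $\rho_\F$ is the proportion of largest coordinates
that carries half of the $\ell_1$-norm.

\begin{theorem}\label{high}
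Let $\F$ be $\R$, $\CC$ or $\HH$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, for every integer $k$
with $1\leq k\leq n-m$,
\[
s_\F(m,n)\leq\bigl(\rho_\F+Ck^{-1/3}\bigr)(m+k).
\]
\item[(b)] For every $\eps\in(0,\rho_\F)$ there are $c>0$ and $n_0$ such that
\[
s_\F(m,n)\geq\lfloor(\rho_\F-\eps)n\rfloor
\qquad\text{whenever }n\geq n_0\text{ and }(1-c)n\leq m<n.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\Phi\in\F^{m\times n}$ have the NSP of order $s$, and keep only
$N=m+k$ of its columns. The kernel contains a $k$-dimensional subspace; in
particular, $s<N$. Represent this subspace by the matrix $V$ of
Lemma~\ref{lewis}. Let $g\in\F^k$ have independent standard Gaussian
coordinates, and put
\[
h=Vg,\qquad Z_i=u_ig.
\]
Each $Z_i$ is a standard Gaussian, $|h_i|=p_i|Z_i|$, and $h\neq0$ almost surely.

Fix $0<\eta\leq\tau/2$ and let $S=\{i:|Z_i|>\tau-\eta\}$. Then
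\[
D:=\norm{h_S}_1-\norm{h_{S^c}}_1=\sum_ip_i\psi(Z_i),\qquad
\psi(z)=|z|\bigl(2\cdot\mathbf1_{\{|z|>\tau-\eta\}}-1\bigr).
\]
The density of $R$ is bounded above and bounded away from zero on
$[\tau/2,\tau]$. By \eqref{rho}, there are absolute constants $c_1,C_1>0$ with
\begin{equation}\label{means}
\E D=2\,\E\bigl[R\,\mathbf1_{\{\tau-\eta<R\leq\tau\}}\bigr]\geq c_1\eta,
\qquad\E\,\#S\leq(\rho_\F+C_1\eta)N.
\end{equation}

To estimate the variance of $D$, fix $i,j$ and put $\gamma=u_ju_i^*$. The row
$u'=u_j-\gamma u_i$ satisfies $u'u_i^*=0$ and $\norm{u'}_2^2=1-|\gamma|^2$.
Hence $u'g$ is independent of $Z_i$, and $Z_j=\gamma Z_i+u'g$. Since $\psi$
depends only on the modulus, the pair $(\psi(Z_i),\psi(Z_j))$ has the same
distribution as
\[
\Bigl(\psi(Z),\;\psi\bigl(|\gamma|Z+\sqrt{1-|\gamma|^2}\,Z'\bigr)\Bigr),
\]
where $Z,Z'$ are independent standard Gaussians. Let $\psi_d$ be the component
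of degree $d$ in the Hermite expansion of $\psi$ on $\R^\beta$. The function
$\psi$ is even, so $\psi_1=0$ and
\[
\Cov\bigl(\psi(Z_i),\psi(Z_j)\bigr)
=\sum_{d\geq2}|\gamma|^d\,\E\psi_d(Z)^2
\leq|\gamma|^2\,\E R^2=\beta|\gamma|^2.
\]
Now \eqref{isotropic} gives
\[
\Var D\leq\beta\sum_{i,j}p_ip_j|u_ju_i^*|^2=\frac\beta k.
\]
By Chebyshev's inequality, $\PP(D<0)\leq\beta/(c_1^2\eta^2k)$.

If $D\geq0$ and $h\neq0$, the NSP forces $\#S>s$. Together with \eqref{means},
this yields
\[
s\leq\E\,\#S+N\,\PP(D<0)
\leq\Bigl(\rho_\F+C_1\eta+\frac\beta{c_1^2\eta^2k}\Bigr)N.
\]
Choose $\eta=\frac\tau2k^{-1/3}$.

\medskip
(b) Put $k=n-m$ and $s=\lfloor(\rho_\F-\eps)n\rfloor$. Let $V\in\F^{n\times k}$
have independent standard Gaussian entries. The function
\[
f(h)=\min_{\#S\leq s}\bigl(\norm{h_{S^c}}_1-\norm{h_S}_1\bigr)
\]
is $\sqrt n$-Lipschitz for the Euclidean norm. For $\#S\leq s$ we have
$\norm{h_S}_1\leq s\tau+\sum_i(|h_i|-\tau)_+$, while \eqref{rho} gives
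$\E(R-\tau)_+=\frac12\E R-\tau\rho_\F$. If $y\in\F^k$ is a unit vector, then
$Vy$ has independent standard Gaussian coordinates. Therefore
\[
\E f(Vy)\geq2\tau(\rho_\F n-s)\geq2\tau\eps n.
\]
Gaussian concentration for Lipschitz functions gives
\[
\PP\bigl(f(Vy)\leq\tau\eps n\bigr)\leq e^{-\tau^2\eps^2n/2}.
\]

We use two standard estimates \cite[Chapter~9 and Appendix~C]{fr}. Each real
component of $V$ has operator norm at most $3\sqrt n$ except with probability
$e^{-n/2}$. Hence $\norm V_{2\to2}\leq12\sqrt n$ except with probability
$4e^{-n/2}$. Also, for $\xi=\tau\eps/24$, the unit sphere of $\F^k$ has a
$\xi$-net with at most $(1+2/\xi)^{\beta k}$ points.

Choose $c$ so that $\beta c\ln(1+2/\xi)\leq\tau^2\eps^2/4$. For $k\leq cn$ and
large $n$, a union bound gives a matrix $V$ with $\norm V_{2\to2}\leq12\sqrt n$
and $f(Vy)>\tau\eps n$ on the net. For every unit $y$ we then have
\[
f(Vy)\geq\tau\eps n-12n\xi>0.
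\]
In particular, $V$ is injective. Its range is the kernel of an $m\times n$
matrix, whose rows are the adjoints of a basis of the orthogonal complement.
This matrix has the NSP of order $s$.
\end{proof}

\begin{corollary}\label{limit}
If $m\to\infty$ and $n-m\to\infty$, then
\[
\limsup\frac{s_\F(m,n)}m\leq\rho_\F.
\]
If moreover $n/m\to1$, then $s_\F(m,n)/m\to\rho_\F$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{high}(a) with $k=\min\{n-m,\lfloor\sqrt m\rfloor\}$. For the
second claim, apply part (b) with arbitrarily small $\eps$.
\end{proof}

Some assumption on $n-m$ is necessary. For $n=m+1$, a matrix whose kernel is
spanned by $(1,\ldots,1)^T$ has the NSP of order $\lfloor m/2\rfloor$.

\section{Numerical comparison}

The first table evaluates Corollary~\ref{rows} for $2$-sparse signals. The gap
is already present at $n=256$, the length used in the experiments of \cite{bb}.

\begin{center}
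\begin{tabular}{l|cccc}
signal length $n$&$2^8$&$2^{16}$&$2^{32}$&$2^{64}$\\\hline
lower bound on the rows of a real matrix&9&17&33&65\\
rows of the explicit quaternion matrix&8&14&26&50
\end{tabular}
\end{center}

To evaluate \eqref{rho}, note that $R$ has density proportional to
$r^{\beta-1}e^{-r^2/2}$. Thus $\tau_\F^2$ is the median of the chi-square
distribution with $\beta+1$ degrees of freedom, and
$\rho_\F=\PP(\chi^2_\beta>\tau_\F^2)$. The rounded values are as follows.

\begin{center}
\begin{tabular}{c|ccc}
$\F$&$\tau_\F^2$&$\rho_\F$&$1/\rho_\F$\\\hline
$\R$&1.3863&0.2390&4.184\\
$\CC$&2.3660&0.3064&3.264\\
$\HH$&4.3515&0.3605&2.774
\end{tabular}
\end{center}

When $n-m\to\infty$ and $n/m\to1$, the best quaternion matrix therefore handles
about $1.51$ times the sparsity of the best real matrix of the same size.

\section{Conclusions}

At both ends of the range of sparsity, quaternion matrices reconstruct more than
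any real matrix of the same size. For $s=2$ they admit exponentially more
columns. For nearly square matrices with a growing kernel, the limiting gain is
exactly $\rho_\HH/\rho_\R$, and even the best quaternion matrices stay well
short of $s=m/2$.

Several questions remain open.\\
-- The exponential rate of $N_\HH(m)$ is not determined. Our bounds place its
base between $2^{4/3}$ and $16$.\\
-- We do not know whether $N_\CC(m)$ grows exponentially faster than $2^m$.\\
-- Lemma~\ref{strict} uses very small perturbations. Theorem~\ref{two} concerns
exact data and gives no error constants that are uniform in $n$.\\
-- We have not proved a separation from all real matrices for fixed $s\geq3$, or
for large $s$ with $m/n$ small.

\end{document}
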